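# A sharp Nyquist criterion for lattice sampling of spin functions on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equiangular sampling theorems extend a signal from the sphere to the torus and sample it on a rectangular grid, which takes about $2L^2$ samples at band-limit $L$. We determine which lattices can replace this grid. Let the spin $s$ satisfy $(L-|s|)/\log L\to\infty$. Recovery is exact and uniformly stable if the shortest dual lattice vector exceeds $2\sqrt{L^2-s^2}$ by a fixed factor. If it falls short by a fixed factor, errors can be amplified by more than any power of $L$. The optimal number of lattice samples is therefore $(\sqrt3+o(1))(L^2-s^2)$, and a staggered grid attains it with exact $\mathcal O(L^3)$ transforms. For scalar signals, and lattices that respect the symmetry of the extension, we also resolve the transition. The least number of samples giving condition number at most $K>1$, in the mean-square norm of the torus, is $\sqrt3L^2+12^{-1/6}\tau_KL^{4/3}+o(L^{4/3})$, where $\tau_K$ is determined by the Airy kernel. On the rotation group we reduce the usual $4L^3$ samples to $(10-4\sqrt3+o(1))L^3$, which is optimal among lattices with a mirror symmetry in the second Euler angle.

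**Keywords:** *spherical harmonics; sampling theorem; lattices; rotation group; Airy kernel*

## 1 Introduction

Signals such as the polarisation of the cosmic microwave background, or the gravity field of a planet, are recorded at finitely many points of a sphere and interpreted through their harmonic coefficients. A sampling theorem specifies points from which these coefficients can be recovered exactly. To be useful, it must also keep errors in the samples under control.

Driscoll & Healy [1] gave such a theorem with about $4L^2$ equiangular samples. McEwen [2] halved this number, for every spin, by extending the signal to the torus and applying Shannon's theorem there. His forward transform solves a triangular system and is unstable. Stable transforms based on the same extension were found by Huffenberger & Wandelt [3] and, with about $2L^2$ samples, by McEwen & Wiaux [4]. The corresponding theorem on the rotation group uses about $4L^3$ samples [5]. To our knowledge these remain the smallest counts for stable sampling on a lattice.

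Fewer samples suffice if the lattice structure is given up. The schemes of [6, 7] use as many samples as there are coefficients. Khalid [8] proved that the scalar scheme is exact and modelled the growth of its errors. Interpolation on mutually rotated rings is treated in [9], and interlaced grids are used with a different function space in [10]. Fekete points give stable sampling with $(1+\varepsilon)L^2$ unstructured points [11], and Cheng & Yu [12] construct positive cubature rules of degree $2L+1$ with about $13L^2/8$ nodes. Huang [13] relates sampling redundancy to local spectra and ball packing.

In the plane, Petersen & Middleton [14] showed that a lattice suffices precisely when its dual packs the spectrum. Rattey & Lindgren [15] applied this principle to the approximate spectrum of the Radon transform, and Stefanov [16] developed a general semiclassical version. We take the same principle as our starting point. On the sphere the spectrum is only approximately confined, its position depends on latitude when $s\ne0$, and the coordinates degenerate at the poles.

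In this work we prove a Nyquist criterion for all lattices, with a matching converse, for spins with $(L-|s|)/\log L\to\infty$ (Theorem 1). It shows that the optimal redundancy is $\sqrt3$ for all such spins (Theorem 2). We then find the optimal mirror-symmetric lattice on the rotation group (Theorem 3). Finally, for scalar signals and symmetric lattices, we compute the limiting condition number throughout the critical window, and hence the second term in the optimal number of samples (Theorem 4).

Sec. 2 fixes notation. The sampling theorems are derived in Sec. 3. Sec. 4 treats the transforms and their stability at the critical rate, and Sec. 5 concludes.

## 2 Mathematical background

### 2.1 Spin spherical harmonics

With the conventions of [2],
$${}_sY_{\ell m}(\theta,\varphi)=(-1)^s\sqrt{\tfrac{2\ell+1}{4\pi}}\;d^\ell_{m,-s}(\theta)\,e^{im\varphi}.$$
Let $\mathcal B_{L,s}$ be the span of these functions for $|s|\le\ell\le L$. We assume $|s|<L$ and put
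$$\rho=\sqrt{L^2-s^2},\qquad q=\rho^2/L,$$
so that $L-|s|\le q\le\rho$. The letters $c$ and $C$ denote positive absolute constants.

The elements of $\mathcal B_{L,s}$ are the sums $f=\sum_{|m|\le L}g_m(\theta)e^{im\varphi}$ with
$$g_m=\sin^{|m+s|}(\theta/2)\cos^{|m-s|}(\theta/2)\,Q_m(\cos\theta),\qquad \deg Q_m\le L-\max(|m|,|s|).\tag{1}$$
The conjugate of $f$ lies in $\mathcal B_{L,-s}$.

The functions $d^\ell_{mn}$ are bounded by one. For fixed $m,n$ they form an orthogonal basis of $\mathrm L^2(\sin\theta\,d\theta)$, with squared norms $1/(\ell+\frac12)$, and they satisfy
$$H d^\ell_{mn}=\big(\ell(\ell+1)-n^2\big)d^\ell_{mn},\qquad H=-\partial_\theta^2-\cot\theta\,\partial_\theta+\frac{(m-n\cos\theta)^2}{\sin^2\theta}.\tag{2}$$

### 2.2 Extension to the torus

Formula (1) extends $f$ to a trigonometric polynomial on the torus $\mathrm T^2$, of degree at most $L$ in each variable [2]. We write $\hat f(k,m)$ for its coefficients. The extension satisfies $f\circ\sigma=(-1)^sf$, where $\sigma(\theta,\varphi)=(-\theta,\varphi+\pi)$.

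Let $\|f\|_S$ be the $\mathrm L^2$ norm on the sphere, which equals the Euclidean norm of the harmonic coefficients. Let $\|f\|_T$ be the root-mean-square value on the torus. Since $\sum_m|{}_sY_{\ell m}|^2=(2\ell+1)/4\pi$,
$$\|f\|_S\le\pi\sqrt2\,\|f\|_T,\qquad \|f\|_T\le\|f\|_\infty\le M_f:=\frac{L+1}{\sqrt{4\pi}}\|f\|_S.\tag{3}$$

### 2.3 Lattices

A *lattice* is a coset $\Lambda=x_0+G$ of a finite subgroup $G\subset\mathrm T^2$. Its dual
$$\Gamma=\{\gamma\in\mathbb Z^2:e^{i\gamma\cdot x}=1\text{ for all }x\in G\}$$
has determinant $|\Lambda|$. Let $\lambda$ be the length of the shortest non-zero vector of $\Gamma$. For $F=|f|^2$,
$$\|f\|_\Lambda^2:=\frac1{|\Lambda|}\sum_{x\in\Lambda}F(x)=\sum_{\gamma\in\Gamma}\hat F(\gamma)e^{i\gamma\cdot x_0}.\tag{4}$$

The *samples* are taken on $X=\Lambda\cap\{0\le\theta\le\pi\}$, and $N$ is the number of distinct points of the sphere that they occupy. If $\Lambda$ has $M$ rows of constant $\theta$, then $(M,0)\in\Gamma$ and at least $M/2-1$ rows lie in $0<\theta<\pi$. Hence
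$$N\ge|\Lambda|\,(1/2-1/\lambda).\tag{5}$$

A sequence of lattices is *polynomially stable* if there is a fixed $A$ such that $\|f\|_\infty\le L^A\max_X|f|$ on $\mathcal B_{L,s}$ for all large $L$.

A lattice is *symmetric* if $\sigma\Lambda=\Lambda$. The samples then give $f$ on all of $\Lambda$. In this case let $A_\pm$ be the best constants in
$$A_-\|f\|_T^2\le\|f\|_\Lambda^2\le A_+\|f\|_T^2\qquad(f\in\mathcal B_{L,s}).$$
The *condition number* is $\kappa=\sqrt{A_+/A_-}$.

For odd $P$, the *staggered grid* with $R$ rings of $P$ points is
$$\theta=\frac{\pi(t+\frac12)}R,\qquad\varphi=\frac{\pi(2p+t)}P,\qquad 0\le t<R,\quad 0\le p<P.\tag{6}$$
Letting $t$ run up to $2R-1$ gives a symmetric lattice with
$$\Gamma=\Gamma(R,P):=\{(Ra,Pb):a,b\in\mathbb Z,\ a+b\text{ even}\},\qquad\lambda=\min\big(2R,\,2P,\,\sqrt{R^2+P^2}\big).$$

## 3 Sampling theorems

We first locate the spectrum on the torus and then construct signals that a sparse lattice cannot detect. Together these give the Nyquist criterion.

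### 3.1 Spectral support on the torus

**Lemma 1.** *Let $f\in\mathcal B_{L,s}$, $F=|f|^2$ and $0<\delta\le1$.*

*(a) If $|\omega|\ge(1+\delta)L$, then $|\hat f(\omega)|\le2(L+1)e^{-\delta^{3/2}L/2}\|f\|_T$. This also holds for $|s|=L$.*

*(b) With $\eta=26(L+1)^4e^{-\delta^{3/2}q/2}$,*
$$\sum_{|\omega|\ge2(1+\delta)\rho}|\hat F(\omega)|\le\eta\,\|f\|_T^2.$$

*Proof.* Let $\pi_\ell$ be the representation of $\mathrm{SL}_2(\mathbb C)$ on homogeneous polynomials of degree $2\ell$, with orthonormal basis $e_j\propto x^{\ell+j}y^{\ell-j}$. Then $d^\ell_{mj}(\theta)e^{im\varphi}=\langle\pi_\ell(g)e_j,e_m\rangle$, where
$$g=\begin{pmatrix}e^{i\varphi/2}&0\\0&e^{-i\varphi/2}\end{pmatrix}\begin{pmatrix}\cos\frac\theta2&-\sin\frac\theta2\\ \sin\frac\theta2&\cos\frac\theta2\end{pmatrix}.$$
Replace the angles by $\theta+ia$ and $\varphi+ib$. By the Cauchy–Schwarz inequality, the analytic continuation of $f$ satisfies
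$$|f|\le M_f\max_{\ell\le L}\|\pi_\ell(g)e_{-s}\|.$$
The continuation of $\bar f$ satisfies the same bound with $e_s$.

Direct multiplication shows that $g^*g$ has trace $2\cosh\zeta$ and off-diagonal entries of modulus $\sinh\zeta'$, where
$$\cosh\zeta=\cosh a\cosh b,\qquad\sinh^2\zeta'=\sinh^2a\cosh^2b+\sin^2\theta\sinh^2b.\tag{7}$$
Thus $0\le\zeta'\le\zeta$. If $r=\sqrt{a^2+b^2}\le1$, then $\zeta^2\le2(e^{r^2/2}-1)\le r^2+r^4/3$, so $\zeta\le r+r^3/6$.

Since $\|\pi_\ell(g)\|=e^{\ell\zeta}$, shifting the Fourier integral by $-ir\omega/|\omega|$ gives
$$|\hat f(\omega)|\le M_f\exp\big(L(r+r^3/6)-r|\omega|\big).$$
Taking $r=\sqrt\delta$ and using (3) proves (a).

For (b), let $A$ and $D$ be the diagonal entries of $g^*g$, so that $AD=\cosh^2\zeta'$. The number $\|\pi_\ell(g)e_j\|^2$ is a diagonal entry of $\pi_\ell(g^*g)$. It equals the constant term in $z$ of
$$(A+z\sinh\zeta')^{\ell+j}(D+z^{-1}\sinh\zeta')^{\ell-j},$$
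and so is at most the value of this expression at any $z>0$.

Put $t=\sqrt{(L-s)/(L+s)}$ and take $z=t^{\pm1}\sqrt{A/D}$ for $j=\pm s$. We obtain $\|\pi_\ell(g)e_{\pm s}\|^2\le(A/D)^{\pm s}E(\zeta')$, where
$$E(u)=(\cosh u+t\sinh u)^{L+s}(\cosh u+t^{-1}\sinh u)^{L-s}.$$
The powers of $A/D$ cancel in the product of the two continuations, so $|F|\le M_f^2E(\zeta)$. With $T=\tanh u$,
$$(\log E)'=2\rho+\frac{4s^2T^2}{\rho(1+tT)(1+T/t)}\le2\rho+\frac{4s^2u^2}\rho.$$
Hence $\log E(\zeta)\le2\rho r+3L^2r^3/\rho$.

Take $r=\sqrt\delta\,\rho/(2L)$ and shift the Fourier integral as before. Each coefficient in (b) is then at most $M_f^2e^{-5\delta^{3/2}q/8}$. There are at most $(4L+1)^2$ non-zero coefficients, and (3) completes the proof. ∎

For $s=0$ the proof also gives a bound that depends on latitude:
$$|f(\theta+ia,\varphi+ib)|\le M_f\,e^{L\zeta'}.\tag{8}$$

The pivots of the triangular system in [2] are the coefficients of ${}_sY_{\ell m}$ at the frequency $(\ell,m)$. By (a), they are exponentially small when $|m|$ is comparable with $\ell$. The same decay is what permits a sparser lattice.

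### 3.2 Band-limited wave packets

Given $\theta_*$, $r$ and $j$, choose a smooth function $0\le\chi\le1$, supported in $|\theta-\theta_*|<r$ and equal to one on $|\theta-\theta_*|\le r/2$, such that $|\chi^{(\nu)}|\le(Cj/r)^\nu$ for $\nu\le2j$. This is the Ehrenpreis cut-off, obtained by convolving an indicator function with $2j$ bumps of width comparable with $r/j$ [17, Sec. 1.4].

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $m,n$ be integers, $\rho^2=L^2-n^2>0$, $k\in[-\rho,\rho]$, $\theta_*\in(0,\pi)$ and $0<\varepsilon,r<1$. Suppose that on the complex disc $|\theta-\theta_*|\le2r$,*
$$|\cot\theta|\le\frac{\varepsilon\rho}4,\qquad\Big|k^2+\frac{(m-n\cos\theta)^2}{\sin^2\theta}\Big|\le(1-\varepsilon)\rho^2.$$
*If $2\le j\le c_0\varepsilon^2r\rho$, then some linear combination of the $d^\ell_{mn}$ with $\ell\le L$ differs from $\chi e^{ik\theta}$ by at most $2L^2(1-\varepsilon/2)^j$ on $[0,\pi]$.*

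*Proof.* By (2), $H(e^{ik\theta}v)=e^{ik\theta}(av+bv'-v'')$, where $|a|\le(1-3\varepsilon/4)\rho^2$ and $|b|\le3\rho$ on the disc.

Put $M=\varepsilon\rho/40$ and $[v]_p=\max_{\nu\le p}M^{-\nu}\sup|v^{(\nu)}|$ for $p\le2j$. If $c_0$ is small, then $[\chi]_{2j}\le1$.

Let $v$ be supported within the support of $\chi$. By the Leibniz rule and Cauchy's estimates, multiplying $v$ by an analytic function bounded by one on the disc increases $[v]_p$ by a factor of at most
$$\sum_{\nu\ge0}\Big(\frac{2j}{rM}\Big)^\nu\le1+\frac\varepsilon8.$$
It follows that $[av+bv'-v'']_{p-2}\le(1-\varepsilon/2)\rho^2[v]_p$. Iterating gives
$$|H^j(\chi e^{ik\theta})|\le(1-\varepsilon/2)^j\rho^{2j}.$$

Let $E_\ell=\ell(\ell+1)-n^2$. The coefficient of $d^\ell_{mn}$ in $\chi e^{ik\theta}$ is therefore at most $(2\ell+1)(1-\varepsilon/2)^j(\rho^2/E_\ell)^j$. For $\ell>L$ we have $E_\ell\ge\rho^2$. Since $E_\ell-E_{\ell-1}=2\ell$, we also have $\sum_{\ell>L}(2\ell+1)E_\ell^{-2}\le3/(2\rho^2)$. Discarding the terms with $\ell>L$ gives the result. ∎

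### 3.3 The Nyquist criterion

**Theorem 1.** *Let $0<\delta\le\frac12$ and $|s|<L$, and let $\Lambda$ be any lattice.*

*(i) If $\lambda\ge2(1+\delta)\rho$, then $\big|\|f\|_\Lambda^2-\|f\|_T^2\big|\le\eta\|f\|_T^2$ on $\mathcal B_{L,s}$, with $\eta$ as in Lemma 1.*

*(ii) There is a constant $C_\delta$, depending only on $\delta$, such that if $\lambda\ge2(1+\delta)\rho$ and $q\ge C_\delta\log(L+1)$, then*
$$\|f\|_\infty\le C_\delta\max_X|f|\qquad(f\in\mathcal B_{L,s}).$$

*(iii) If $\lambda\le2(1-\delta)\rho$, then some non-zero $f\in\mathcal B_{L,s}$ satisfies*
$$\max_X|f|\le CL^3e^{-c\delta^4q}\,\|f\|_\infty.$$

*Proof.* Part (i) follows from (4) and Lemma 1(b).

*(ii)* Only half of the lattice is sampled, so the poles need a separate argument. We use Beurling's method of weak limits [18].

If the claim fails, there is a sequence of examples with $q/\log(L+1)\to\infty$, $\|f\|_\infty=1$ and $\max_X|f|\to0$. Along it $\rho\to\infty$. Lemma 1(b), applied with $\delta/2$, shows that $F$ is uniformly within $o(1)$ of a trigonometric polynomial with frequencies of length at most $(2+\delta)\rho$.

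Let $F(x_*)=1$, where $x_*$ has co-latitude $\theta_*\in[0,\pi]$. By Bernstein's inequality, a subsequence of the functions $F(x_*+y/\rho)$ converges locally uniformly on $\mathbb R^2$. The limit $\Phi$ is bounded and non-negative, has $\Phi(0)=1$, and has spectrum in the closed disc of radius $2+\delta$.

The closed subgroups of $\mathbb R^2$ form a compact space under local Hausdorff convergence, and passage to the annihilator is continuous [19]. We may therefore assume that the lifts of $G$, dilated by $\rho$, converge to a subgroup $G_\infty$. Its annihilator has no non-zero vector shorter than $2+2\delta$. In particular $G_\infty$ is cocompact, so we may also assume that the lifts of $\rho(\Lambda-x_*)$ converge to a coset $y_0+G_\infty$. After passing to a further subsequence, there are two cases.

Suppose first that $\rho\min(\theta_*,\pi-\theta_*)\to\infty$. Then $\Phi$ vanishes on the whole coset. Choose a Schwartz function $W\ge0$ with $W(0)>0$ and spectrum in the disc of radius $\delta/2$. Poisson's formula for $G_\infty$ gives $\int W\Phi=0$, a contradiction.

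Suppose instead that $\rho\min(\theta_*,\pi-\theta_*)$ is bounded. Bernstein's inequality gives
$$|F(x)-F(x')|\le C\rho\,\mathrm{dist}(x,x')+o(1)$$
along meridians. Since $\mathcal B_{L,s}$ is invariant under rotations, this holds for any two points of the sphere. A bounded change of $y_2$ now moves the point $x_*+y/\rho$ by $\mathcal O(\rho^{-2})$ on the sphere. Hence $\Phi$ depends only on $y_1$.

The projection of $G_\infty$ to the first axis is either dense or equal to $h\mathbb Z$. In the second case $(2\pi/h,0)$ annihilates $G_\infty$, so $h\le\pi/(1+\delta)$. The function $\Phi$ vanishes on the part of the projected coset that lies in a half-line, and these zeros are double because $\Phi\ge0$. Their density on the half-line is thus at least $(2+2\delta)/\pi$.

By the Cartwright–Levinson theorem [20], a non-zero entire function of exponential type at most $2+\delta$, bounded on the real line, has zeros of density at most $(2+\delta)/\pi$ on each half-line. This is again a contradiction.

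*(iii)* We may assume that $CL^3e^{-c\delta^4q}<1$, so that $\delta^4q$ and $\delta\rho$ are large. Let $\gamma=(\gamma_1,\gamma_2)$ be a shortest dual vector. Put $k=\gamma_1/2$, $m=\lfloor\gamma_2/2\rfloor$ and
$$u=\chi(\theta)\Big(e^{i(k\theta+m\varphi)}-e^{i\gamma\cdot x_0}e^{i(-k\theta+(m-\gamma_2)\varphi)}\Big).\tag{9}$$
This function vanishes on $X$. Both of its frequency vectors have squared length at most $((1-\delta)\rho+\frac12)^2\le(1-\delta)\rho^2$.

Take $\theta_*=\pi/2$ and $r=c_1\delta\rho/L$. On the disc of Lemma 2, with $n=-s$, the last term of $H$ differs from its central value by $\mathcal O(c_1\delta\rho^2)$. For small $c_1$ the lemma therefore applies to both terms of (9), with $\varepsilon=\delta/2$ and $j\asymp\delta^3q$. It gives $f\in\mathcal B_{L,s}$ with
$$|f-u|\le4L^2e^{-c\delta^4q}\qquad(0\le\theta\le\pi).$$
Where $\chi=1$, the phase $\gamma\cdot x$ varies by at least $r$. Hence $\sup|u|\ge r/4\ge1/(4L)$, which proves (iii). ∎

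**Theorem 2.** *Let $L\to\infty$ with $(L-|s|)/\log L\to\infty$. Every polynomially stable sequence of lattices has*
$$N\ge(\sqrt3-o(1))(L^2-s^2).$$
*There are staggered grids with $N=(\sqrt3+o(1))(L^2-s^2)$ and $A_\pm\to1$.*

*Proof.* By Theorem 1(iii), polynomial stability forces $\lambda\ge(2-o(1))\rho$. Every planar lattice has determinant at least $\sqrt3\lambda^2/2$, so (5) gives the lower bound.

For the construction put $\delta=(12\log(L+1)/q)^{2/3}$, which tends to zero. Let $P$ be the least odd integer above $(1+\delta)\rho$, and let $R=\lceil\sqrt3(1+\delta)\rho\rceil$. Then $\lambda\ge2(1+\delta)\rho$, and Theorem 1(i) applies with $\eta=26(L+1)^{-2}$. ∎

### 3.4 The rotation group

A function on $\mathrm{SO}(3)$ with band-limit $L$ is a linear combination of the functions $d^\ell_{mn}(\theta)e^{i(m\varphi+n\psi)}$ with $\ell\le L$. It extends to $\mathrm T^3$, with frequencies $(k,m,n)$, and is invariant under $\sigma(\theta,\varphi,\psi)=(-\theta,\varphi+\pi,\psi+\pi)$. The definitions of Sec. 2.3 carry over, with $\lambda$ measured in the norm
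$$|(k,m,n)|_*=\sqrt{k^2+\max(m^2,n^2)}.$$
Call a lattice *mirror-symmetric* if its dual is invariant under $k\mapsto-k$. This class contains all symmetric lattices and all equiangular product grids.

**Theorem 3.** *As $L\to\infty$, there are symmetric lattices on $\mathrm{SO}(3)$ with $N=(10-4\sqrt3+o(1))L^3$ and $A_\pm\to1$. Every polynomially stable sequence of mirror-symmetric lattices has $N\ge(10-4\sqrt3-o(1))L^3$.*

*Proof. Construction.* The function $F=|f|^2$ has band-limit $2L$, and $\|F\|_\infty\le(2L+1)^3\|f\|_T^2$. Its component with a fixed value of $n$, or of $m$, is a spin function. By Lemma 1(a) and (4), the condition $\lambda\ge2(1+\delta)L$ implies
$$A_\pm=1+\mathcal O\big(L^7e^{-\delta^{3/2}L}\big).$$

Take $\delta=L^{-1/2}$, $h=\lceil(1+\delta)L\rceil$, $d=\lceil\sqrt3h\rceil$ and $d'=2h-d$. With $u=(d,d')$ and $v=(-d',d)$, define
$$\Gamma=\{(ha_0,\ a_1u+a_2v):a_0+a_1+a_2\text{ even}\}.$$
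The planar components with $a_1+a_2$ even form a square lattice generated by $u\pm v$. These generators have maximum norm $2h$, so every non-zero vector of that lattice has maximum norm at least $2h$. In the same way, the components with $a_1+a_2$ odd have maximum norm at least $d$, and they occur only with $|k|\ge h$. A zero planar component requires $a_0$ to be even. Hence $\lambda\ge2h$.

Since $m+n$ is even on $\Gamma$, the subgroup $G$ with this dual contains $(0,\pi,\pi)$, and so is symmetric. It has $h+1$ layers in $0\le\theta\le\pi$. Each has $d^2+d'^2=(10-4\sqrt3+o(1))L^2$ points.

*Necessity of the Nyquist condition.* Fix $0<\delta<\frac12$, and suppose that a non-zero dual vector $2(k,m,n)$ has norm at most $2(1-\delta)L$. The expression
$$V(\theta)=n^2+\frac{(m-n\cos\theta)^2}{\sin^2\theta}=m^2+\frac{(n-m\cos\theta)^2}{\sin^2\theta}$$
is symmetric in $m$ and $n$, so we may suppose that $|n|\le|m|$. Choose $\cos\theta_*=(1-\delta/2)n/m$, or $\theta_*=\pi/2$ if $m=0$. Then $\sin^2\theta_*\ge\delta/2$ and
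$$k^2+V(\theta_*)\le k^2+m^2+\delta n^2/2\le(1-\delta)L^2.$$

Form two wave packets as in (9), rounding both orders to integers. For large $L$, Lemma 2 applies to each of them with $\varepsilon=\delta/4$, a radius depending only on $\delta$, and a common $j$ proportional to $L$. As in Theorem 1(iii), this gives a signal whose samples are exponentially small relative to its maximum. Polynomial stability therefore forces $\lambda\ge(2-o(1))L$.

*The packing bound.* Rescale $\Gamma$ so that $\lambda=2$. Let $\Gamma_0=\Gamma\cap\{k=0\}$, and let $(h,z)\in\Gamma$ have the least positive first coordinate. Then $\det\Gamma=h\det\Gamma_0$. Mirror symmetry puts $(2h,0,0)$ in $\Gamma$, so $h\ge1$.

Axis-parallel squares of side $2$ centred on $\Gamma_0$ do not overlap. If $h\ge\sqrt3$, this gives $\det\Gamma\ge4\sqrt3$. Otherwise put $y=\sqrt{4-h^2}\in(1,\sqrt3]$. Every point of $z+\Gamma_0$ has maximum norm at least $y$, so squares of side $2(y-1)$ centred on $z+\Gamma_0$ can be added without overlap. Thus
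$$\det\Gamma\ge4\big(1+(y-1)^2\big)\sqrt{4-y^2}.$$
The derivative of the right side has the sign of $-(3y-4)(y^2-2)$. Its minimum is therefore at $y=4/3$ or at $y=\sqrt3$, where the values are $6.62\ldots$ and $20-8\sqrt3=6.14\ldots$. In all cases $\det\Gamma\ge20-8\sqrt3$, and (5) completes the proof. ∎

## 4 Complexity and stability analysis

### 4.1 Forward and inverse transforms

On the grid (6), an FFT along each ring separates the orders into residue classes modulo $P$. The coefficients in one class are related to the transformed samples by a matrix with $R$ rows. The inverse transform applies these matrices, and the forward transform applies their precomputed pseudo-inverses.

For the grids of Theorem 2 both transforms are exact for large $L$. Each takes $\mathcal O(L^3)$ operations and stores $\mathcal O(L^3)$ numbers. The forward transform is a least-squares fit. By (3), sample errors of root-mean-square size $\epsilon$ therefore change the coefficient vector by at most $\pi\sqrt{2/A_-}\,\epsilon$. On the rotation group the same procedure, with one two-dimensional FFT for each layer, takes $\mathcal O(L^4)$ operations.

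If $\lambda\ge2(1+\delta)L$, the stored matrices can be avoided at the price of an exponentially small error. Extend the samples to the torus, take one FFT, and keep the frequencies with $|\omega|<(1+\delta)L$. Every alias of a retained frequency lies outside this disc. By Lemma 1(a), we obtain $\hat f$ in $\mathcal O(N\log N)$ operations with total error $\mathcal O(L^3e^{-\delta^{3/2}L/2})\|f\|_T$. The method of [4] then converts $\hat f$ to harmonic coefficients.

Exactness alone requires fewer rings than stability.

**Proposition.** *If $P>L$ and $R>L$, the samples on (6) determine every $f\in\mathcal B_{L,s}$.*

*Proof.* Suppose that the samples vanish. Each residue class contains at most two orders. If it contains one, the corresponding $Q_m$ in (1) has $R>L$ zeros and vanishes.

If it contains $m$ and $m-P$, then $g_m+(-1)^tg_{m-P}=0$ on ring $t$. Taking real and imaginary parts, we may assume that both functions are real. The polynomial $Q_mQ_{m-P}$ has degree at most $2L-P\le R-2$, and its values alternate weakly in sign at $R$ points.

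Its divided difference of order $R-1$ is zero and is a sum of terms of one sign. All $R$ values are therefore zero, so the product vanishes identically. Hence one factor vanishes. The other then has $R$ zeros and vanishes too. ∎

### 4.2 Stability at the critical rate

For the rest of this section $s=0$. Let $\mu(\tau)$ be the norm of the operator with kernel $\mathrm{Ai}(x+y+\tau)$ on $\mathrm L^2(0,\infty)$. Thus $\mu(\tau)^2$ is the largest eigenvalue of the Airy kernel of Tracy & Widom on $(\tau,\infty)$ [21].

The kernel $\mathrm{Ai}(x+y)$ maps $\mathrm L^2(0,\infty)$ isometrically to a space of analytic functions in $\mathrm L^2(\mathbb R)$. Composing this map with restriction to $(\tau,\infty)$ gives a Hilbert–Schmidt operator of norm $\mu(\tau)$. It follows that $\mu$ is continuous and decreases strictly from $1$ to $0$.

For $0<P<2L$ put
$$\xi=\sqrt{L^2-P^2/4},\qquad w=\big(P^2/(4\xi)\big)^{1/3}.$$

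**Theorem 4.** *Let $s=0$ and $L\to\infty$.*

*(i) Consider symmetric lattices with dual $\Gamma(R,P)$, where $R>L$ and $L<P\le1.8L$. If $(R-2\xi)/w\to\tau\in\mathbb R$, then $A_\pm\to1\pm\mu(\tau)$.*

*(ii) Fix $K>1$ and define $\tau_K$ by $\mu(\tau_K)=(K^2-1)/(K^2+1)$. The least number of samples of a symmetric lattice with $\kappa\le K$ is*
$$\sqrt3\,L^2+12^{-1/6}\,\tau_K\,L^{4/3}+o(L^{4/3}).$$

*Proof of (i).* Here $w\asymp L^{1/3}$. We call a quantity *negligible* if it is uniformly smaller than every power of $1/L$.

*Step 1: block form.* Write $x_0=(\theta_0,\varphi_0)$. Symmetry gives $(-2\theta_0,\pi)\in G$, so $R\theta_0\equiv P\pi/2\pmod\pi$. Only the dual vectors $0$ and $(\pm R,\pm P)$ contribute to (4). Hence $\|f\|_\Lambda^2-\|f\|_T^2$ is the torus mean of
$$4F\cos R(\theta-\theta_0)\cos P(\varphi-\varphi_0).$$
This form couples an order $m>0$ only to the order $-\tilde m$, where $\tilde m=P-m$.

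Let $U^m_\ell$ be the Gegenbauer function $\sin^m\theta\,C^{(m)}_{\ell-m}(\cos\theta)$, normalised in $\mathrm L^2((0,\pi),d\theta)$. For $m\le\ell\le L$ these functions form an orthonormal basis of the space (1). Consequently $A_\pm=1\pm\max_m\|B^m\|$, where
$$B^m_{\ell\tilde\ell}=2\int_0^\pi U^m_\ell U^{\tilde m}_{\tilde\ell}\cos R(\theta-\theta_0)\,d\theta=\mathrm{Re}\int_0^{2\pi}U^m_\ell U^{\tilde m}_{\tilde\ell}\,e^{iR(\theta-\theta_0)}d\theta.\tag{10}$$
The substitution $\theta\mapsto\theta+\pi$ shows that the entry is zero unless $\ell+\tilde\ell+R$ is even. In that case the last integrand has period $\pi$. Thus $B^m$ splits into two blocks according to the parity of $\ell$.

*Step 2: localisation in degree and order.* The entry (10) is a sum of products of Fourier coefficients of $U^m_\ell e^{im\varphi}$ and $U^{\tilde m}_{\tilde\ell}e^{i\tilde m\varphi}$. In each product the two frequencies add to $(-R,P)$, which has length $(2+o(1))L$. By Lemma 1(a), the triangle inequality and the parallelogram law, the entry is negligible unless
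$$\ell,\tilde\ell\ge0.99L,\qquad|m-P/2|\le0.01L.$$
We assume these conditions from now on.

*Step 3: localisation at the equator.* Move the contour in (10) to $\mathrm{Im}\,\theta=a=1/w$, and put $S=\cos0.1$. Where $|\sin\mathrm{Re}\,\theta|\le S$, equations (7) and (8) give, for $0\le b=\mathcal O(a)$,
$$|U^m_\ell|\le CL\exp\big(L\sqrt{a^2+S^2b^2}-mb\big).$$
The minimising $b$ is $\mathcal O(a)$, and it makes the exponent equal to $a\sqrt{L^2-m^2/S^2}$. By concavity, the exponents for $m$ and $\tilde m$ add to at most
$$2a\sqrt{L^2-P^2/(4S^2)}\le a(R-cL).$$
Since $|e^{iR\theta}|=e^{-aR}$, this part of the contour is negligible.

*Step 4: the integral near the equator.* Put $z=\theta-\pi/2$. The function $U=U^m_\ell$ satisfies $U''+p^2U=0$, where $p^2=\ell^2-m(m-1)/\cos^2z$ [22, Sec. 4.7]. It is even or odd in $z$ according to the parity of $\ell-m$. The explicit values and norms of Gegenbauer polynomials give
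$$U|_{z=0}^2=\frac\ell\pi\,\frac{\Gamma(j+m)\Gamma(j+\frac12)}{\Gamma(j+m+\frac12)\Gamma(j+1)}\qquad(\ell-m=2j),$$
$$U'|_{z=0}^2=\frac{4\ell}\pi\,\frac{\Gamma(j+m+1)\Gamma(j+\frac32)}{\Gamma(j+m+\frac12)\Gamma(j+1)}\qquad(\ell-m=2j+1),$$
where $\Gamma(\cdot)$ is the gamma function. Up to factors $1+\mathcal O(1/L)$, these equal $2\ell/(\pi p(0))$ and $2\ell p(0)/\pi$.

Let $\Psi(z)=\int_0^zp$. For $|\mathrm{Re}\,z|\le0.1$ and $0\le\mathrm{Im}\,z\le a$, the function $p/L$ is analytic and bounded away from zero, with bounded derivatives. Apply the Liouville–Green approximation [23, Ch. 6] along the real axis and then vertically. On the shifted contour one exponential dominates, and for a suitable choice of the sign of $U$,
$$U=\sqrt{\frac\ell{2\pi p(z)}}\;i^{\ell-m}e^{-i\Psi(z)}\big(1+\mathcal O(1/L)\big).$$

Let tildes refer to the second function in (10). When $\ell+\tilde\ell+R$ is even we obtain, up to a negligible term,
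$$B^m_{\ell\tilde\ell}=\pm\,\mathrm{Re}\,\frac1\pi\int_{-0.1+ia}^{0.1+ia}\sqrt{\frac{\ell\tilde\ell}{p\tilde p}}\;e^{i(Rz-\Psi-\tilde\Psi)}\big(1+\mathcal O(1/L)\big)\,dz.\tag{11}$$
The sign is a constant times $i^{\ell+\tilde\ell+R}$. In each block it is a product of a row sign and a column sign, so it does not affect the norm.

Put $\Delta=R-p(0)-\tilde p(0)$. We have $\mathrm{Im}\,\Psi(x+ia)=ap(x)+\mathcal O(1)$ and $p(x)\le p(0)-cLx^2$. Therefore (11) is at most $Cw^{-1}e^{-\Delta/w}$ in absolute value. Moreover
$$\Delta\ge\Delta_m+(L-\ell)+(L-\tilde\ell)-C,\qquad\Delta_m=R-\sqrt{L^2-m^2}-\sqrt{L^2-\tilde m^2}.\tag{12}$$

*Step 5: the limit.* By concavity,
$$\Delta_m\ge R-2\xi+c(m-P/2)^2/L.$$
Take any sequence of orders, and pass to a subsequence with $\Delta_m/w\to\tau'\in[\tau,\infty]$. If $\tau'=\infty$, then (12) shows that the Hilbert–Schmidt norm of $B^m$ tends to zero.

Otherwise $m=P/2+\mathcal O(L^{2/3})$. Put $h=2L/(\xi w)$, $x=h(L-\ell)/2$ and $y=h(L-\tilde\ell)/2$. In each block, $x$ and $y$ run over grids of spacing $h$. For bounded $x$, $y$ and $t=wz$,
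$$Rz-\Psi-\tilde\Psi=(\tau'+x+y)\,t+t^3/3+o(1).$$
Dominated convergence in (11) now gives
$$B^m_{\ell\tilde\ell}=\pm h\big(\mathrm{Ai}(x+y+\tau')+o(1)\big).$$
By (12), the entries are bounded by $Che^{-c(x+y)}$ plus a negligible term. Each block, regarded as a piecewise constant kernel, therefore converges in Hilbert–Schmidt norm, and $\|B^m\|\to\mu(\tau')\le\mu(\tau)$. Equality holds for $m=\lfloor P/2\rfloor$. This proves (i).

*Proof of (ii).* For the upper bound, let $P$ be the odd member of $\{L+1,L+2\}$. Then $2\xi=\sqrt3L+\mathcal O(1)$ and $w\sim12^{-1/6}L^{1/3}$. For any $\tau>\tau_K$, part (i) shows that the staggered grid with $R=\lceil2\xi+\tau w\rceil$ has $\kappa\le K$ for large $L$.

For the lower bound, take a minimising sequence. Constant signals give $A_+\ge1$, so $A_-\ge K^{-2}$, and Theorem 1(iii) gives $\lambda\ge(2-o(1))L$.

A planar lattice that is invariant under reflection in an axis is rectangular or centred rectangular. In the first case (5) gives $N\ge(2-o(1))L^2$, which is too large. Hence $\Gamma=\Gamma(R,P)$.

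We must have $P>L$, since otherwise $\sin^P\theta\,\sin P(\varphi-\varphi_0)$ is a band-limited signal vanishing on $\Lambda$. We must also have $R\ge L$, since $X$ has at most $R+1$ rings and these must determine a polynomial of degree $L$ in $\cos\theta$. It follows that $N=RP+\mathcal O(L)$. Together with $R^2+P^2\ge(4-o(1))L^2$, the upper bound shows that along subsequences $(P,R)/L$ tends to $(1,\sqrt3)$ or to $(\sqrt3,1)$.

We claim that
$$R\ge2\xi+(\tau_K-o(1))\,w.\tag{13}$$
If not, then along a subsequence $(R-2\xi)/w$ has a limit, possibly $-\infty$, below some $\tau<\tau_K$. Lowering the band-limit increases this ratio in steps of order $L^{-1/3}$. We can therefore choose $L'<L$, with $L'\sim L$, for which it tends to $\tau$. Part (i) then gives $\kappa>K$ already on $\mathcal B_{L',0}$, a contradiction.

If $(P,R)/L\to(1,\sqrt3)$, then (13) gives
$$RP\ge P\sqrt{4L^2-P^2}+(12^{-1/6}\tau_K-o(1))L^{4/3}.$$
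If $(P,R)/L\to(\sqrt3,1)$, solving (13) for $P$ gives
$$P\ge\sqrt{4L^2-R^2}+(\tau_K-o(1))\,w/\sqrt3.$$
Here $w/\sqrt3\sim(3L/2)^{1/3}/\sqrt3=12^{-1/6}L^{1/3}$, so the previous bound holds with $P$ and $R$ exchanged. Finally, $x\sqrt{4L^2-x^2}\ge\sqrt3L^2$ for $L\le x\le\sqrt3L$. This proves (ii). ∎

As an example, take $R=\lceil\sqrt3L\rceil$ and let $P$ be the odd member of $\{L+1,L+2\}$. This grid has $\sqrt3L^2+\mathcal O(L)$ samples, and by the Proposition it is exact for every band-limit and spin. Since
$$\mu(0)^2\le\int_0^\infty x\,\mathrm{Ai}(x)^2dx=\frac1{6\sqrt3\,\pi},$$
its condition number for scalar signals converges to a limit below $1.2$.

## 5 Conclusions

For spins with $(L-|s|)/\log L\to\infty$, stable lattice sampling on the sphere is governed by the shortest dual vector, with threshold $2\sqrt{L^2-s^2}$. The optimal redundancy is $\sqrt3$, and staggered equiangular grids attain it with exact transforms. For scalar signals on symmetric lattices, stability is lost over a window of order $L^{4/3}$ samples, with a profile given by the Airy kernel. On the rotation group, the best mirror-symmetric lattice asymptotically saves about 23% of the usual samples.

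The lower bounds concern the samples of one lattice in $0\le\theta\le\pi$. They do not cover unions of lattices, including the sets obtained by folding both halves of a non-symmetric lattice onto the sphere. The constant in Theorem 1(ii) is not explicit, and we have not performed numerical experiments. Removing the mirror symmetry from Theorem 3 leads to the densest lattice packing of the intersection of two perpendicular cylinders, which we leave open.
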